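\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Expand-and-Randomize over Function Fields: \\ Minimal Secure Computation with Vanishing Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob observe i.i.d.\ inputs, share a key, and send one message each to Carol, who must learn a symbolwise function of the inputs and nothing more. For the AND function, Zhao and Sun compressed their expand-and-randomize code and left the optimal rate with vanishing error open. We show that their rate can be improved by an unbounded factor if the leakage need only vanish with the block length. On independent Bernoulli$(p)$ inputs their rate tends to one bit as $p\to0$, whereas $(8+o(1))h(p)$ bits suffice with exponentially small error and leakage, and $h(p)$ bits are necessary. The new randomizer is a low-degree matrix over an algebraic function field, conditioned to be invertible at every input position. The method extends to every function without repeated rows or columns: if the inputs have full support and are independent or both binary, then security with vanishing leakage raises the optimal rate by at most a factor depending only on the function. Some leakage is necessary for these gains. Under perfect security, we prove that the Zhao--Sun rate for AND is optimal for every full-support distribution.
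\end{abstract}

\section{Introduction}
A source with little entropy can be described with few bits. It is less clear that a function of two such sources can be computed \emph{securely} with few bits, because the randomness that hides the inputs may itself be incompressible. We study this question in the minimal model of Feige, Kilian, and Naor \cite{FKN}. Alice holds $W_1$, Bob holds $W_2$, and they share a random variable $Z$ unknown to Carol. Each sends a single codeword to Carol, who should obtain $f(W_1,W_2)$ and no other information.

Most work on this model concerns worst-case inputs over growing alphabets. The general upper bound of \cite{FKN} was improved in \cite{BIKK}, and was recently made quasi-polynomial in the input length \cite{BPP}. For a fixed function of long i.i.d.\ inputs, these codes can be applied symbol by symbol, but their rate does not depend on the input distribution. Data, Prabhakaran, and Prabhakaran \cite{DPP} showed that a vanishing probability of error can lower the rate of secure addition, by K\"orner--Marton coding \cite{KM}. Zhao and Sun \cite{ZS} carried this gain over to nonlinear functions. Their codes \emph{expand} $f$ to a sum and \emph{randomize} the sum by a multiplication, and the result is then compressed linearly. For AND, with $\sigma=\Pr[W_1=W_2=1]$, each user sends
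\begin{equation}\label{eq:zs}
h(\sigma)+1-\sigma
\end{equation}
bits per symbol, where $h$ is the binary entropy function. The optimal rate region for AND with vanishing error is left open in \cite[Section 4.2]{ZS}.

The term $1-\sigma$ in (\ref{eq:zs}) is one bit of randomizer for every output $0$. It is paid even when the inputs are almost always $0$. Our main contribution is a randomizer that avoids this cost, and we first explain it on AND. View the inputs as sets $A,B\subset\{1,\dots,L\}$ of size about $pL$, so that Carol wants $A\cap B$. Attach a point $P_i$ of a finite field $\F_q$ to each position, and let $\phi_A,\psi_B$ be polynomials whose roots are $A$ and $B$. For random low-degree polynomials $\gamma_1,\gamma_2$, the sum $\gamma_1\phi_A+\gamma_2\psi_B$ is a random multiple of the greatest common divisor. This is the set intersection method of Kissner and Song \cite{KS}. It needs $q\ge L$, so each element costs $\log L$ bits and the rate is unbounded. On an algebraic curve $q$ can be kept fixed. But then the sum vanishes by accident at about $L/q$ positions, and Carol almost always errs.

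\begin{figure}[h]
\[
\begin{array}{c|cc}
f&0&1\\\hline 0&0&0\\1&0&1
\end{array}
\overset{\text{Expand}}{\longrightarrow}
\begin{array}{c|cc}
(\phi_A,\psi_B)&0&1\\\hline 0&(*,*)&(*,0)\\1&(0,*)&(0,0)
\end{array}
\overset{\text{Randomize}}{\longrightarrow}
\begin{array}{c|cc}
U&0&1\\\hline 0&\F_q^2\setminus\{0\}&\F_q^2\setminus\{0\}\\1&\F_q^2\setminus\{0\}&0
\end{array}
\]
\caption{\small The new code for AND, evaluated at one point $P_i$. Rows and columns are the input bits, and $*$ is a nonzero value. The randomizer $\Gamma(P_i)$ is an invertible matrix.}\label{fig:and}
\end{figure}

We remove the accidental zeros altogether. Carol receives $U=\Gamma\cdot(\phi_A,\psi_B)^T$, where $\Gamma$ is a random $2\times2$ matrix of low-degree functions, \emph{conditioned to be invertible at all $L$ points} (see Fig.~\ref{fig:and}). Then $U$ vanishes at $P_i$ exactly when $i\in A\cap B$, and $U$ is short because its degree is low. The danger is that we have conditioned on an exponentially rare event, which could make $U$ depend on the rest of $A$ and $B$. A sieve argument shows that it does not, up to an exponentially small term. The reason is that we leave $\Gamma$ about $L/\sqrt q$ spare degrees of freedom, far more than the $L/q$ accidents to be avoided.

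This leads to three results.
\begin{itemize}
\item For AND on independent Bernoulli$(p)$ inputs, the optimal rate with vanishing leakage lies between $h(p)$ and $(8+o(1))h(p)$ as $p\to0$ (Theorem \ref{thm:and}). The rate (\ref{eq:zs}) tends to $1$.
\item With exactly zero leakage, (\ref{eq:zs}) is optimal for every full-support distribution (Theorem \ref{thm:perfect}). This answers the question of \cite{ZS} under its own security constraint. It also shows that our gain is due to the leakage, since errors are allowed in both settings.
\item For every $f$, let $\Delta=H(W_1|W_2)+H(W_2|W_1)+H(f(W_1,W_2))$. With vanishing leakage, a rate of $O_f(h(\min\{\Delta,1/2\}))$ is achievable for every distribution, and $O_f(\Delta)$ is achievable for independent or binary inputs (Theorem \ref{thm:general} and Corollary \ref{cor}). If the distribution has full support and $f$ has no repeated rows or columns, then $\Delta/4$ is necessary even without security.
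\end{itemize}

Several ingredients come from earlier work. Besides \cite{KS} and the two-step design of \cite{ZS}, we use the ratio of two characteristic polynomials to cancel the common part of two sets. This idea is due to Minsky, Trachtenberg, and Zippel \cite{MTZ}, and Ghosh and Simkin \cite{GhS} used it in interactive threshold set intersection. Chen and Cramer \cite{CC} introduced curves as a way to keep the field size fixed in secure computation. Our converse changes the input distribution, as do those of \cite{DPP}. To our knowledge, the conditioned randomizer and the resulting single-message rates are new.

\section{Problem Statement}
Let $f$ be a function on a product of two finite alphabets, and let $\pi$ be a distribution on that product. The input $\vec W=(\vec W_1,\vec W_2)$ consists of $L$ independent pairs $(W_{1i},W_{2i})\sim\pi$, and $\vec f$ is the sequence of values $f(W_{1i},W_{2i})$. The common randomness $Z$ is independent of $\vec W$. For $j=1,2$, the codeword $X_j$ is a function of $(\vec W_j,Z)$ and has $L_j$ bits. Carol estimates $\vec f$ from $X=(X_1,X_2)$. The \emph{leakage} is $I(X;\vec W|\vec f)$, not divided by $L$. Logarithms are to base $2$.

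A pair $(R_1,R_2)$ is \emph{achievable} if there are codes, for some sequence $L\to\infty$, with $\limsup L_j/L\le R_j$ and with error probability and leakage tending to $0$. Let $R^*$ be the infimum of $\max\{R_1,R_2\}$ over achievable pairs. A pair is \emph{achievable with perfect security} if the leakage can be taken to be exactly $0$. For full-support $\pi$, this means that the law of $X$ depends on the input only through $\vec f$, which is the constraint in \cite{ZS}.

We will bound leakage by coupling. If $X'$ takes values in the same set as $X$ and $\Pr[X\ne X']\le\epsilon\le1/2$, then Fano's inequality gives
\begin{equation}\label{eq:couple}
I(X;\vec W|\vec f)\le I(X';\vec W|\vec f)+H(X|X')\le I(X';\vec W|\vec f)+h(\epsilon)+\epsilon(L_1+L_2).
\end{equation}

\section{The Main Coding Scheme}
We first collect the facts about function fields that we need. We then define the confusable sets and the randomizer, and apply them to AND.

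\subsection{Function fields}
Let $\ell\ge16$ be a power of two, let $t$ be a positive power of $\ell$, and set
\[
q=\ell^2,\qquad L=(\ell-1)t .
\]
The tower of Garcia and Stichtenoth \cite{GS} contains a function field $F$ with full constant field $\F_q$, genus $g\le t$, and distinct places $P_1,\dots,P_L,P_\infty$ of degree one. We keep $\ell$ fixed and let $t$ grow.

Our notation follows \cite{Sti}. A divisor is an integer combination of places, and minima and maxima of divisors are taken coefficientwise. The divisor $\dv u$ of a function $u\in F^\times$ lists its zeros minus its poles and has degree $0$. Two divisors are in the same class if they differ by some $\dv u$. There are finitely many classes of each degree. We write $\Lc(D)=\{u:\dv u+D\ge0\}\cup\{0\}$. Thus $\Lc(dP_\infty)$ is the analogue of the polynomials of degree at most $d$. We write $v_i$ for the order of a function, or the coefficient of a divisor, at $P_i$. A set $T\subset\{1,\dots,L\}$ is identified with the divisor $\sum_{i\in T}P_i$.

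By the Riemann--Roch theorem, $\dim\Lc(D)=\deg D+1-g$ whenever $\deg D\ge2t$. Fix a function $\tau_i$ of order one at each $P_i$. Counting dimensions gives two facts.
\begin{itemize}
\item[(F1)] If $\deg D\ge3t$ and $|T|\le t$, then $u\mapsto\big((\tau_i^{v_i(D)}u)(P_i)\big)_{i\in T}$ maps $\Lc(D)$ onto $\F_q^{T}$, with kernel $\Lc(D-T)$.
\item[(F2)] If $\deg\min(D,D')\ge2t$, then $\Lc(D)+\Lc(D')=\Lc(\max(D,D'))$.
\end{itemize}

A set need not be the zero set of a function on a curve, but it can be completed to one by a single extra place. This follows from the next lemma, a standard consequence of Weil's bounds that is proved in the Appendix.

\begin{lemma}\label{lem:places}
Every divisor class of degree at least $4t+2$ contains at least two places.
\end{lemma}

\subsection{Confusable sets and the randomizer}
For $u=(u_1,\dots,u_r)\in F^r$, put $v_i(u)=\min_jv_i(u_j)$.

\begin{definition}[Confusable Sets and Randomizer]
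The confusable set of a divisor $D$ is
\[
\Cc_r(D)=\{u\in\Lc(D)^r:\ v_i(u)=-v_i(D)\text{ for all }1\le i\le L\}.
\]
Let $G$ be a divisor with $v_i(G)=0$ for all $1\le i\le L$. A randomizer is a uniform element of $\Gc_r(G)$, the set of $r\times r$ matrices $\Gamma$ with entries in $\Lc(G)$ such that $\Gamma(P_i)$ is invertible for all $1\le i\le L$.
\end{definition}

For every $w\in F^\times$ we have
\begin{equation}\label{eq:shift}
w\,\Cc_r(D)=\Cc_r(D-\dv w).
\end{equation}
Unlike the randomizers of \cite{ZS}, the set $\Gc_r(G)$ is not closed under multiplication, since degrees add. The following lemma replaces the coset argument used there.

\begin{lemma}\label{lem:rand}
Let $r\ge2$.
\begin{itemize}
\item[(a)] If $\deg D\ge3t$, then $\Cc_r(D)$ is nonempty.
\item[(b)] Let $\theta\in(F^\times)^r$, $M=\min_j\dv\theta_j$, and $M^+=\max_j\dv\theta_j$. Let $G$ be as above, with $\deg(G-M^+)\ge3t$. Then $\Gc_r(G)$ is nonempty. If $\Gamma$ is uniform on it, then $\Gamma\theta$ always lies in $\Cc_r(G-M)$, and its law is within total variation distance $2^{1-t}$ of the uniform law on that set.
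\end{itemize}
\end{lemma}

In words, $\Gamma\theta$ reveals the greatest common divisor $M$ of the entries of $\theta$ and almost nothing else. The proof is given in Section \ref{sec:proof}.

\subsection{The AND function}
\begin{theorem}\label{thm:and}
Let $f$ be AND, and suppose that $\Pr[W_1=1]\le p$ and $\Pr[W_2=1]\le p$. For every power of two $\ell\ge16$, every rate above
\begin{equation}\label{eq:rate}
\Big(8p+\frac{44}{\ell-1}\Big)\log\ell
\end{equation}
is achievable for both users at once, with error probability and leakage $2^{-\Omega(L)}$. For independent Bernoulli$(p)$ inputs, $h(p)\le R^*\le(8+o(1))h(p)$ as $p\to0$.
\end{theorem}

\begin{example}
Take independent inputs with $p=10^{-3}$, and let $\ell=2^{16}$. Then (\ref{eq:rate}) is below $0.139$ bits, while (\ref{eq:zs}) exceeds one bit.
\end{example}

{\it Proof of Theorem \ref{thm:and}:} Let $A$ and $B$ be the sets of positions where Alice and Bob hold a $1$. Fix $\delta>0$, and put $k=\lceil(p+\delta)L\rceil$ and $d=k+4t+2$. A user whose set has more than $k$ elements replaces it by the empty set. By Hoeffding's inequality, some replacement occurs with probability at most $2e^{-2\delta^2L}$. We now assume $|A|,|B|\le k$.

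\emph{Expansion.} In every class of degree at least $4t+2$, reserve one place for Alice and a different place for Bob (Lemma \ref{lem:places}). Alice takes her place $Q_A$ in the class of $dP_\infty-A$, and Bob takes his place $Q'_B$ in the class of $dP_\infty-B$. They choose functions with
\[
\dv\phi_A=A+Q_A-dP_\infty,\qquad \dv\psi_B=B+Q'_B-dP_\infty .
\]
The places $Q_A$ and $Q'_B$ are distinct and have degree above one. So for $\theta=(\phi_A,\psi_B)^T$ we have $M=(A\cap B)-dP_\infty$ and $\deg M^+\le d$.

\emph{Randomization.} Let $G=(d+3t)P_\infty$ and $V=\Lc((2d+3t)P_\infty)^2$. The common randomness consists of a uniform $\Gamma\in\Gc_2(G)$, with columns $\gamma_1,\gamma_2$, and an independent uniform $z\in V$. The codewords are
\begin{equation}
X_1=\gamma_1\phi_A+z,\qquad X_2=\gamma_2\psi_B-z,
\end{equation}
and both lie in $V$. By Lemma \ref{lem:rand}, their sum $U=\Gamma\theta$ lies in $\Cc_2\big((2d+3t)P_\infty-(A\cap B)\big)$. Hence $U(P_i)=0$ exactly when $i\in A\cap B$, and Carol decodes correctly.

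\emph{Security.} The codeword $X_2$ is uniform on $V$ and independent of $U$. The law of $U$ is within $2^{1-t}$ of a law that depends only on $A\cap B$. So (\ref{eq:couple}) applies with $I(X';\vec W|\vec f)=0$ and $\epsilon=2^{1-t}+2e^{-2\delta^2L}$. The leakage is therefore $2^{-\Omega(L)}$.

\emph{Rate.} We have $\dim V\le2(2d+3t+1)=4k+22t+10$, and each symbol has $2\log\ell$ bits. Dividing by $L$ and taking $\delta$ small gives (\ref{eq:rate}). As $p\to0$, let $\ell$ be the least power of two above $p^{-1}\log(1/p)$. Then (\ref{eq:rate}) equals $(8+o(1))p\log(1/p)$. The lower bound $h(p)$ follows from (\ref{eq:hk}) below.
\hfill\QED

\begin{remark}
The input distribution was used only to bound $|A|$ and $|B|$. On every pair of sets of size at most $k$, the code makes no error and can be simulated from $A\cap B$ to within $2^{1-t}$.
\end{remark}

\subsection{Converse}
We begin with bounds that do not use security. Suppose that $\pi$ has full support and that the table of $f$ has no repeated rows or columns. Han and Kobayashi \cite[Lemma 1]{HK} showed that vanishing error then requires
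\begin{equation}\label{eq:hk}
R_1\ge H(W_1|W_2),\qquad R_2\ge H(W_2|W_1).
\end{equation}
Common randomness does not affect this, since $Z$ can be fixed to its best value. Fano's inequality also gives $R_1+R_2\ge H(f(W_1,W_2))$. Adding the three bounds shows that
\begin{equation}\label{eq:delta}
\max\{R_1,R_2\}\ge\Delta/4 .
\end{equation}

Perfect security forces much more. It makes the code work on inputs that almost never occur under $\pi$, provided that their output is typical.

\begin{theorem}\label{thm:perfect}
Let $f$ be AND, let $\pi$ have full support, and put $\sigma=\pi(1,1)$. The closure of the set of pairs achievable with perfect security is $\{(R_1,R_2):R_1,R_2\ge h(\sigma)+1-\sigma\}$.
\end{theorem}

{\it Proof:} The code of \cite[Section 4.2]{ZS} is perfectly secure and has rate $H(U)$, where $U=0$ if the output is $1$ and $U$ is uniform on two other values otherwise. This entropy is (\ref{eq:zs}).

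For the converse, take perfectly secure codes with error probability $\epsilon\to0$. The conditional error probability given the input depends only on $S=A\cap B$. So the error probability is $\epsilon$ under \emph{every} input distribution for which $S$ is i.i.d.\ Bernoulli$(\sigma)$. We use two such distributions. In both, $A$ is i.i.d.\ Bernoulli$(\alpha)$ with $\alpha=(1+\sigma)/2$.

First, let $B_1,\dots,B_n$ be independent i.i.d.\ Bernoulli$(\sigma/\alpha)$ sets, independent of $(A,Z)$. Given $X_1$, $Z$, and these sets, one can run Bob's encoder and Carol's decoder $n$ times. This recovers $A\cap\bigcup_jB_j$ except with probability $n\epsilon$. Hence
\[
H(A|X_1,Z)=H(A|X_1,Z,B_1,\dots,B_n)\le1+n\epsilon L+(1-\sigma/\alpha)^nL .
\]
Since $n$ is arbitrary, $H(A|X_1,Z)=o(L)$.

Second, draw $S$, let $B=S$, and let $A$ consist of $S$ and a uniform subset of its complement. The law of $X_2$ is the same for every input of Bob, because all his inputs give the same output when $A=\emptyset$. Thus $X_2$ is independent of $S$. It is also a function of $(S,Z)$. Therefore
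\begin{align*}
L_1\ge H(X_1|X_2)&=I(X_1;S|X_2)+H(X_1|X_2,S)\\
&\ge H(S)-1-\epsilon L+H(X_1|S,Z)\\
&\ge H(S)-1-\epsilon L+H(A|S)-H(A|X_1,Z)\\
&=\big(h(\sigma)+1-\sigma\big)L-o(L).
\end{align*}
The bound on $L_2$ is symmetric.
\hfill\QED

\subsection{Proof of Lemma \ref{lem:rand}}\label{sec:proof}
We start with the sieve. Suppose that $L$ events are $t$-wise independent and that each has probability $\beta\le2/q$. We claim that
\begin{equation}\label{eq:sieve}
\big|\Pr[\text{none occurs}]-(1-\beta)^L\big|\le2^{-t}(1-\beta)^L .
\end{equation}
By the Bonferroni inequalities, both quantities on the left lie between the partial sums of $\sum_j(-1)^j\binom Lj\beta^j$ that end at $j=t-1$ and $j=t$. Since $L\beta\le2t/\ell$, they differ by at most $\binom Lt\beta^t\le(2e/\ell)^t$. Also $(1-\beta)^L\ge4^{-\beta L}\ge4^{-2t/\ell}$. The claim follows because $(2e/\ell)\,4^{2/\ell}<1/2$ for $\ell\ge16$.

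For (a), let $u$ be uniform on $\Lc(D)^r$. By (F1), the events $v_i(u)>-v_i(D)$ are $t$-wise independent, each with probability $q^{-r}$. By (\ref{eq:sieve}), with positive probability none occurs.

For (b), let $|T|\le t$. We have $\theta_j\Lc(G-T)=\Lc(G-T-\dv\theta_j)$. Each of these divisors is at least $G-T-M^+$, which has degree at least $2t$. Repeated use of (F2) gives
\begin{equation}\label{eq:onto}
\textstyle\sum_j\theta_j\Lc(G-T)=\Lc(G-T-M).
\end{equation}
Since $\deg M\le0\le\deg M^+$, both $G$ and $G-M$ have degree at least $3t$.

For now, let $\Gamma$ be uniform over \emph{all} matrices with entries in $\Lc(G)$. By (\ref{eq:onto}) with $T=\emptyset$, the vector $u=\Gamma\theta$ is uniform on $\Lc(G-M)^r$. Let $\bar\theta_i$ and $\bar u_i$ be the values at $P_i$ of $\tau_i^{-v_i(M)}\theta$ and $\tau_i^{-v_i(M)}u$. Then $\bar\theta_i\ne0$ and
\[
\Gamma(P_i)\,\bar\theta_i=\bar u_i .
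\]
The vector $u$ lies in $\Cc_r(G-M)$ exactly when every $\bar u_i$ is nonzero. In particular, this holds whenever $\Gamma\in\Gc_r(G)$.

Fix $u\in\Cc_r(G-M)$ and a set $T$ of size $t$. For $i\in T$, take any matrices $Y_i$ over $\F_q$ with $Y_i\bar\theta_i=\bar u_i$. By (F1), some $\Gamma'$ with entries in $\Lc(G)$ has $\Gamma'(P_i)=Y_i$ for all $i\in T$. Then $u-\Gamma'\theta\in\Lc(G-T-M)^r$. By (\ref{eq:onto}), this vector equals $\Gamma''\theta$ for some $\Gamma''$ with entries in $\Lc(G-T)$. So $\Gamma'+\Gamma''$ maps $\theta$ to $u$ and takes the values $Y_i$ on $T$.

Evaluation on $T$ therefore maps the affine space $\{\Gamma:\Gamma\theta=u\}$ onto the product of the affine spaces $\{Y:Y\bar\theta_i=\bar u_i\}$. It follows that, given $\Gamma\theta=u$, the matrices $\Gamma(P_i)$ are $t$-wise independent and uniform on these spaces. After a change of bases, such a matrix has a fixed nonzero first column and is otherwise uniform. It is singular with probability
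\[
\beta=1-\prod_{j=1}^{r-1}(1-q^{-j})\le2/q ,
\]
whatever $i$ and $u$ are. By (\ref{eq:sieve}), $\Pr[\Gamma\in\Gc_r(G)\mid\Gamma\theta=u]$ lies between $(1-2^{-t})(1-\beta)^L$ and $(1+2^{-t})(1-\beta)^L$ for every $u\in\Cc_r(G-M)$. Together with (a), this shows that $\Gc_r(G)$ is nonempty. By Bayes' rule, given $\Gamma\in\Gc_r(G)$, each such $u$ has probability at least $(1-2^{1-t})/|\Cc_r(G-M)|$. This proves the bound on total variation.
\hfill\QED

\section{Generalization}
We now treat arbitrary functions. The inputs need no longer be sparse. It is enough that each usually determines the other and that the output is usually the same.

\subsection{Arbitrary functions}
\begin{definition}[Constant Matching]
A set $\Mc$ of input pairs is a constant matching if it has at most one pair in each row and each column of the table of $f$, and $f$ is constant on it.
\end{definition}

\begin{theorem}\label{thm:general}
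For every $f$ there is a constant $C_f$ with the following property. For every distribution $\pi$ and every constant matching $\Mc$ with $p=\Pr[(W_1,W_2)\notin\Mc]\le1/2$, we have $R^*\le C_f\,h(p)$.
\end{theorem}

\begin{example}
For AND, $\Mc=\{(0,1),(1,0)\}$ is a constant matching. Let $W_1$ be uniform, and let $W_2$ equal $W_1$ with probability $p$ and $1-W_1$ otherwise. Each input has one full bit of entropy, and (\ref{eq:zs}) tends to $1$ as $p\to0$. Theorem \ref{thm:general} gives a rate of $O(h(p))$.
\end{example}

The code lets Carol learn one function $\Psi$ whose order at $P_i$ is the $i$-th output. We build $\Psi$ as a product of randomized greatest common divisors. Random divisor classes hide the individual factors, and a single evaluation transmits the product.

\subsection{Proof of Theorem \ref{thm:general}}
The case $p=0$ is trivial. Otherwise, let $\ell$ be the least power of two that is at least $\max\{16,1/p\}$. Put $k=\lceil2pL\rceil$ and $a=4t+2$. Then $t\le k$ and $\log\ell\le5\log(1/p)$.

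Relabel the inputs so that a symbol of Alice equals a symbol of Bob exactly when the two form a pair of $\Mc$. Label the outputs by consecutive integers from $0$, with the value $0$ on $\Mc$. Call the input \emph{close} if $\vec W_1$ and $\vec W_2$ differ in at most $k$ positions. This fails with probability at most $e^{-2p^2L}$. The encoders below are defined on all inputs, and we analyze them on close inputs.

\emph{Expansion.} Let $A_x$ and $B_x$ be the sets of positions where Alice and Bob hold $x$, and put $T_x=A_x-B_x$. The divisor $-T_x$ is negative exactly where $W_{1i}=x\ne W_{2i}$, and $T_y$ is negative exactly where $W_{2i}=y\ne W_{1i}$. For $x\ne y$, inclusion--exclusion gives
\[
A_x\cap B_y=\min(0,-T_x,T_y)-\min(0,-T_x)-\min(0,T_y).
\]
Multiply by $f(x,y)$ and sum over $x\ne y$. We obtain
\begin{equation}\label{eq:df}
D_f:=\sum_{i=1}^Lf(W_{1i},W_{2i})P_i=\sum_{s=1}^nc_s\min(0,E_s,E'_s),
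\end{equation}
where $E_s$ and $E'_s$ are of the form $\pm T_x$ and may be equal. The integers $n$ and $c_s$, and the choices of sign and symbol, depend only on $f$ and $\Mc$.

For every divisor $E$ supported on $P_1,\dots,P_L$, use Lemma \ref{lem:places} to fix a function $\phi_E$ with
\[
\dv\phi_E=E+Q_E-(\deg E+a)P_\infty ,
\]
where $Q_E$ is a place of degree $a$. For $E=\pm T_x$, put $\Phi_E=\phi_{\pm A_x}\phi_{\mp B_x}$. Alice knows the first factor and Bob knows the second. The divisor of $\Phi_E$ is $E-(\deg E+2a)P_\infty$ plus two places of degree $a$. On a close input the common part of $A_x$ and $B_x$ cancels, so $\Phi_E$ has at most $2k+2a$ poles, counted with degree, and equally many zeros.

Let $\theta_s=(1,\Phi_{E_s},\Phi_{E'_s})^T$. In the notation of Lemma \ref{lem:rand},
\begin{equation}\label{eq:ms}
M_s=\min(0,E_s,E'_s)-m_sP_\infty,\qquad m_s=\max\{0,\ \deg E_s+2a,\ \deg E'_s+2a\}.
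\end{equation}
On a close input, $\deg M_s^+\le4k+4a$ and $-\deg M_s\le2k+2a$.

\emph{Randomization.} Put $b=4k+4a+3t$. The common randomness includes the following.
\begin{itemize}
\item Independently for each $s$, draw a degree uniformly from $\{b,\dots,b+t-1\}$ and a uniform class of that degree. Let $G_s$ be a fixed place in that class, and draw a uniform $\Gamma_s\in\Gc_3(G_s)$. This set is nonempty by Lemma \ref{lem:rand}(b) with $\theta=(1,1,1)^T$.
\item Draw an independent $\nu$ uniformly from the $t$ consecutive integers starting at $3t+(b+t)\sum_s|c_s|$. Put $D_0=\nu P_\infty-\sum_sc_sG_s$, so that $\deg D_0\ge3t$. Draw a uniform $u_0\in\Cc_3(D_0)$.
\end{itemize}
For $s\ge1$, put $u_s=\Gamma_s\theta_s$ and $D_s=G_s-M_s$. On a close input, Lemma \ref{lem:rand} shows that $u_s\in\Cc_3(D_s)$. By (\ref{eq:df}) and (\ref{eq:ms}),
\begin{equation}\label{eq:balance}
D_0+\sum_{s=1}^nc_sD_s=\nu'P_\infty-D_f,\qquad\text{where }\nu'=\nu+\sum_{s=1}^nc_sm_s .
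\end{equation}

A basis of $\F_{q^3}$ over $\F_q$ identifies $F^3$ with the constant field extension $F'=F\F_{q^3}$. This extension is unramified and preserves degrees of divisors \cite[Theorem 3.6.3]{Sti}. A place of degree prime to $3$ has a unique extension to $F'$. The basis stays linearly independent over the residue field of such a place, so the order of an element of $F'$ there is the least order of its three coordinates. We may thus define
\[
\Psi=u_0\prod_{s=1}^nu_s^{c_s}\in F' .
\]
Since $v_i(u_s)=-v_i(D_s)$, equation (\ref{eq:balance}) gives
\begin{equation}\label{eq:order}
v_i(\Psi)=f(W_{1i},W_{2i})\quad\text{for all }1\le i\le L .
\end{equation}

\emph{Transmission.} In $F'$ we have $\dv u_s=N_s-D_s$, where $N_s\ge0$ and $\deg N_s=\deg D_s$. Hence $\dv\Psi=N_0+\sum_sc_sN_s-\nu'P_\infty+D_f$. As $D_f\ge0$, the function $\Psi$ has at most $\sum_s|c_s|\deg D_s+|\nu'|$ poles. So there is a fixed integer $\Lambda=O_f(k)$, with $\Lambda\ge b+t$, that bounds this number and every $\deg D_s$, $0\le s\le n$, on all close inputs.

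Fix a place $Q$ of $F$ whose degree is prime to $3$ and equals $2\Lambda+1$ or $2\Lambda+2$. Let $K$ be its residue field in $F'$, so that $|K|=q^{3\deg Q}$. The degree of $Q$ is too large for it to occur in any $G_s$, $D_s$, $N_s$, or $\dv\phi_E$. Thus all our functions can be evaluated at $Q$, and $u_s(Q)\ne0$ on close inputs. Two distinct functions with at most $\Lambda$ poles each have a difference with at most $2\Lambda$ zeros. Therefore $\Psi(Q)$ determines $\Psi$, and by (\ref{eq:order}) it determines $\vec f$.

Let $\rho_1,\dots,\rho_n$ be shared independent uniform elements of $K^\times$. View the three columns of $\Gamma_s$ as elements of $F'$. Then $y_s=\rho_su_s(Q)$ is an inner product $\langle\mathbf a,\mathbf b\rangle$ of two vectors in $K^3$, where Alice knows $\mathbf a$ and Bob knows $\mathbf b$. They use the standard code for inner products (see, e.g., \cite{LVW}). With fresh shared uniform $\lambda,\mu\in K^3$ and $z\in K$,
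\[
\text{Alice sends }\ \mathbf a+\lambda,\ \ \langle\mathbf a,\mu\rangle+z;\qquad
\text{Bob sends }\ \mathbf b+\mu,\ \ \langle\lambda,\mathbf b+\mu\rangle-z .
\]
Carol obtains $y_s$ by subtracting the two scalars from the inner product of the two vectors. The first three items are independent and uniform, and together with $y_s$ they determine the fourth. Finally, Alice sends $y_0=u_0(Q)\prod_s\rho_s^{-c_s}$, and Carol computes $\Psi(Q)=y_0\prod_sy_s^{c_s}$.

Decoding is correct on every close input. Each user sends at most $4n+1$ elements of $K$, which is $O_f(k\log\ell)$ bits. The rate is $O_f(p\log(1/p))$. As $f$ has finitely many constant matchings, the constant can be taken to depend only on $f$.

\emph{Security.} Fix a close input and all the $u_s$. Then $y_1,\dots,y_n$ are independent and uniform on $K^\times$, and $y_0$ is determined by them and $\Psi(Q)$. So the codewords can be simulated exactly from $\Psi$. By Lemma \ref{lem:rand}, we may replace the $u_s$ by independent, exactly uniform elements of the sets $\Cc_3(D_s)$, at a cost of $n2^{1-t}$ in total variation. We make this replacement.

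Let $J=(\nu',\deg D_1,\dots,\deg D_n)$. We claim that, on close inputs, the law of $\Psi$ given the input and $J$ depends only on $(\vec f,J)$. By (\ref{eq:balance}), $D_0$ is determined by $D_f$, $\nu'$, and $D_1,\dots,D_n$. Suppose that each $D_s$ is changed to $D_s-\dv w_s$, where $w_s\in F^\times$. By (\ref{eq:shift}) and (\ref{eq:balance}), this multiplies $u_s$ by $w_s$ and $u_0$ by $\prod_sw_s^{-c_s}$, which leaves $\Psi$ unchanged. So only the classes of $D_1,\dots,D_n$ matter. Given the input and $J$, these classes are independent and uniform among the classes of the given degrees, because the same is true of the $G_s$. This proves the claim.

Hence some $X'$ generated from $(\vec f,J)$ alone can be coupled with $X$ so that $\Pr[X\ne X']\le n2^{1-t}+e^{-2p^2L}$. By (\ref{eq:couple}), the leakage is at most
\[
I(J;\vec W|\vec f)+o(1)\le I(J;\vec W)+o(1)\le\sum_{s=0}^n\big(H(J_s)-\log t\big)+o(1),
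\]
where $J_0,\dots,J_n$ are the entries of $J$. The last step uses $H(J|\vec W)=(n+1)\log t$. Each $J_s$ is a uniform variable on $t$ consecutive integers plus an integer function of $\vec W$. By (\ref{eq:ms}), that function changes by $O_f(1)$ when one input pair changes. It therefore takes $O_f(L)$ values, and by McDiarmid's inequality it lies within $L^{2/3}$ of its mean except with probability $e^{-\Omega(L^{1/3})}$. Thus $H(J_s)\le\log(t+2L^{2/3}+1)+o(1)$. Since $t=L/(\ell-1)$, the leakage tends to $0$.
\hfill\QED

\subsection{Optimality within a constant factor}
\begin{corollary}\label{cor}
For every $f$ there is a constant $C'_f$ such that the following hold.
\begin{itemize}
\item[(a)] For every $\pi$, $R^*\le C'_f\,h(\min\{\Delta,1/2\})$.
\item[(b)] If the inputs are independent, or are both binary, then $R^*\le C'_f\,\Delta$.
\end{itemize}
In particular, there is an absolute constant $C$ such that AND satisfies $\Delta/4\le R^*\le C\Delta$ for every full-support distribution.
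\end{corollary}

{\it Proof:} The scalar code of \cite{FKN} gives $R^*=O_f(1)$ for every $\pi$. This handles all cases in which $\Delta\ge1/4$, so assume $\Delta<1/4$.

For (a), let $\Mc$ consist of the pairs $(x,y)$ of positive probability for which $\pi(x|y)$, $\pi(y|x)$, and $\Pr[f(W_1,W_2)=f(x,y)]$ all exceed $1/2$. This is a constant matching. Markov's inequality, applied to the negative logarithm of each of the three quantities, gives $p\le\Delta$. Now apply Theorem \ref{thm:general}.

For (b), call a most likely pair $(0,0)$. If the inputs are independent, take $\Mc=\{(0,0)\}$. Then $\Delta\ge H(W_1,W_2)\ge\max\{h(p),\log(1/(1-p))\}$. So $p\le1/2$ and $h(p)\le\Delta$.

If the inputs are binary, take $\Mc=\{(0,0),(1,1)\}$ when $f(1,1)=f(0,0)$, and $\Mc=\{(0,0)\}$ otherwise. Write $\pi_{xy}=\pi(x,y)$. Since $\pi_{00}\ge1/4$ and $\pi_{10}\le\pi_{00}$,
\[
H(W_1|W_2)\ge(\pi_{00}+\pi_{10})\,h\Big(\frac{\pi_{10}}{\pi_{00}+\pi_{10}}\Big)\ge\frac14h(\pi_{10}).
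\]
Likewise $H(W_2|W_1)\ge h(\pi_{01})/4$. If $(1,1)\notin\Mc$, then the output $f(1,1)$ has probability between $\pi_{11}$ and $1-\pi_{11}$, so $H(f(W_1,W_2))\ge h(\pi_{11})$. Hence $\sum_{(x,y)\notin\Mc}h(\pi_{xy})\le4\Delta$. Each $\pi_{xy}$ in this sum is at most $1/2$, so the sum is at least $2p$. By concavity it is also at least $h(p)$. Thus $p\le1/2$ and $h(p)\le4\Delta$, and Theorem \ref{thm:general} applies. The lower bound for AND is (\ref{eq:delta}).
\hfill\QED

\section{Discussion}
For AND with full-support inputs, the compressed code of Zhao and Sun cannot be improved at all under perfect security. With vanishing leakage it can be improved by an unbounded factor, and the optimal rate is then within a constant factor of the rate needed without security. Both the gain and its extension to other functions come from a randomizer of low degree that is invertible at every position.

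Our results with vanishing leakage are tight only up to constants. The factor $8$ in Theorem \ref{thm:and} is the product of three factors of $2$: the vector $U$ has two entries, each has degree about $2pL$, and the curves need $q\approx p^{-2}$. We do not know whether the true constant is $1$. For uniform independent inputs our codes do not improve on (\ref{eq:zs}), and the exact region with vanishing leakage remains open. For correlated inputs over larger alphabets, Corollary \ref{cor}(a) leaves a gap of order $\log(1/\Delta)$. Finally, we have counted only communication. We do not know how to sample from $\Gc_r(G)$ in polynomial time.

\section{Appendix}
\subsection*{Proof of Lemma \ref{lem:places}}
Let $\kappa$ be the number of classes of degree $0$. For a character $\chi$ of this group and a place $P$, let $\chi(P)$ be its value on the class of $P-(\deg P)P_\infty$. Put
\[
S_m(\chi)=\sum_{\deg P\,\mid\,m}(\deg P)\,\chi(P)^{m/\deg P}.
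\]
The Riemann hypothesis for function fields and their $L$-functions \cite[Chapters 5 and 9]{Ros} gives
\[
|S_m(1)-q^m-1|\le2g\ell^m,\qquad|S_m(\chi)|\le2g\ell^m\ \text{ for }\chi\ne1,\qquad\kappa\le(\ell+1)^{2g}\le\ell^{3t}.
\]
Fix a class of degree $m\ge4t+2$. By orthogonality of characters, the places $P$ for which $\deg P$ divides $m$ and $(m/\deg P)P$ lies in this class have total degree at least $q^m/\kappa-2g\ell^m$. Those with $\deg P<m$ contribute at most
\[
\sum_{j\le m/2}S_j(1)\le\sum_{j\le m/2}(2g+2)q^j\le(4g+4)\ell^m .
\]
So the places in the class have total degree at least
\[
\ell^m\big(\ell^{m-3t}-6t-4\big)\ge\ell^m>m .
\]
Each has degree $m$, so there are at least two.
\hfill\QED

\begin{thebibliography}{99}
\bibitem{FKN} U. Feige, J. Kilian, and M. Naor, ``A minimal model for secure computation,'' in \emph{Proc. STOC}, 1994.
\bibitem{BIKK} A. Beimel, Y. Ishai, R. Kumaresan, and E. Kushilevitz, ``On the cryptographic complexity of the worst functions,'' in \emph{Proc. TCC}, 2014.
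\bibitem{BPP} M. Ball, V. Podolskii, and M. Prior, ``Quasipolynomial-size private simultaneous messages, improved PIR and LDC,'' arXiv:2612.15483, 2026.
\bibitem{DPP} D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, ``Communication and randomness lower bounds for secure computation,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.
\bibitem{KM} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 2, 1979.
\bibitem{ZS} Y. Zhao and H. Sun, ``Expand-and-randomize: An algebraic approach to secure computation,'' arXiv:2001.00539, 2020.
\bibitem{KS} L. Kissner and D. Song, ``Privacy-preserving set operations,'' in \emph{Proc. CRYPTO}, 2005.
\bibitem{MTZ} Y. Minsky, A. Trachtenberg, and R. Zippel, ``Set reconciliation with nearly optimal communication complexity,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 9, 2003.
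\bibitem{GhS} S. Ghosh and M. Simkin, ``The communication complexity of threshold private set intersection,'' in \emph{Proc. CRYPTO}, 2019.
\bibitem{CC} H. Chen and R. Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.
\bibitem{GS} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol. 61, no. 2, 1996.
\bibitem{Sti} H. Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, no. 1, 1987.
\bibitem{LVW} T. Liu, V. Vaikuntanathan, and H. Wee, ``Conditional disclosure of secrets via non-linear reconstruction,'' in \emph{Proc. CRYPTO}, 2017.
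\bibitem{Ros} M. Rosen, \emph{Number Theory in Function Fields}. Springer, 2002.
\end{thebibliography}
\end{document}
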